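# Variable Length Markov Chains with Random Walk Covariates

Claude

*Autonomous unpublished manuscript*

*Abstract:* The beta-context model is a variable length Markov chain in which each context carries a logistic regression on lagged exogenous covariates. We ask what one trajectory reveals when the covariates are integrated, as price levels are. We consider binary chains with finite trees, driven by a nondegenerate Gaussian random walk without drift. Call the sum of the lag coefficients of a context its long-run coefficient. We show that a model can be distinguished from every other model if and only if its long-run coefficients span at most two dimensions. With at most two covariates, the tree and the coefficients have a strongly consistent estimator, although the beta-context algorithm can fail. When the span has dimension three or more, we determine exactly which contexts receive infinite information. They form a possibly random set, whose possible values are given by a finite construction on a hyperplane arrangement.

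## 1. Introduction

A variable length Markov chain predicts its next state from a suffix of the past, called the context, whose length depends on the past itself. Rissanen (1983) introduced these chains, and Bühlmann and Wyner (1999) developed their statistical theory. Zambom, Kim and Garcia (2022) attached to each context a logistic regression on exogenous covariates. They proposed a pruning algorithm for this *beta-context* model and used it to explain the gains and losses of the Hang Seng Index by the log returns of three other indices. Their definitions assume a stationary response. Many covariates, such as log prices and interest rates, behave instead like random walks. What can be learned if the three returns are replaced by three levels?

The existing theory does not answer this question. For stationary mixing covariates, Fokianos and Truquet (2019) show that finite order logistic chains have a unique ergodic version. Kaufmann (1987) proves consistency for nonstationary categorical series under conditions that include divergence of the information, which is the point at issue here. The closest work is that of Park and Phillips (2000), who show that maximum likelihood is consistent in a static binary regression on any number of integrated covariates. Their theory was extended to ordered responses by Hu and Phillips (2004) and Phillips, Jin and Hu (2007), and to factor models by Kong, Wu and Ye (2025). In these models each response has a single index, and information accumulates because a one-dimensional walk keeps returning to zero.

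A beta-context model has one index per context, and the indices themselves decide which contexts are visited. A transition is informative only when the covariate is near the hyperplane on which the index of the current context vanishes. The walk visits every such hyperplane infinitely often, but the chain may always be in another context when it does. Moreover, the behavior of the chain depends on the way the walk arrived at its position.

We first show that a model is distinguishable from all others exactly when its long-run coefficients have rank at most two, and we give a consistent estimator for at most two covariates. Our main result treats every model of higher rank, with no genericity assumption. It shows that the chain ends up in one of finitely many *phases*, and it lists the contexts that receive infinite information in each phase. To our knowledge no such criterion was known for a categorical autoregression with integrated covariates. For three or more covariates our positive results concern the distinguishability of pairs of models, and we do not construct an estimator.

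Section 2 describes the model and states the results. Section 3 works out three examples. The proofs of the lemmas and theorems are in the Supplementary Material.

## 2. The Beta-Context Model with Integrated Covariates

Words over $\{0,1\}$ are written in chronological order. A finite context tree $\tau$ is a finite set of words such that every past ends in exactly one of them. Its order is the length of its longest word. Let $\Lambda(z)=e^z/(1+e^z)$.

**Definition 1.** A *model* $\theta$ consists of a finite context tree $\tau$ and, for each $u\in\tau$, a lag length $h_u\le |u|$ and coefficients $\theta^u=(\alpha^u,\beta^u_0,\dots,\beta^u_{h_u-1})$, with $\beta_j^u\in\mathbb R^d$. If the past at time $t$ ends in $u$, the probability that $Y_{t+1}=1$ is
$$p_t=\Lambda(\eta_t),\qquad \eta_t=\alpha^u+\sum_{j<h_u}\beta^u_j\cdot X_{t-j}.$$
The *long-run coefficient* of $u$ is $b^u=\sum_j\beta^u_j$. The *rank* $q$ of the model is the dimension of the span of the $b^u$.

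Models with the same transition function are identified, and the tree and lag lengths are always taken minimal. The values at times $t\le0$ are fixed and known. We assume throughout:

A1: $X_t=X_{t-1}+\xi_t$, where the $\xi_t$ are independent $N(0,\Sigma)$ vectors and $\Sigma$ is nonsingular.

A2: $Y_{t+1}=I(\eta_t+\varepsilon_{t+1}>0)$, where the $\varepsilon_t$ are independent standard logistic variables, independent of $X$.

Let $P_\theta$ be the law of $(X_t,Y_t)_{t\ge1}$. Two models are *distinguishable* if their laws are mutually singular, that is, if there is a consistent test between them.

### 2.1 Information and Rank

**Definition 2.** The *information* received by a word $v$ is
$$J_v=\sum_{t\ge0}I(\text{the past at time }t\text{ ends in }v)\,p_t(1-p_t).$$

The first lemma gives the statistical meaning of $J_v$. The second bounds the frequency of words that make conflicting demands on the covariate. A set of vectors *positively spans* a subspace if its nonnegative combinations form that subspace.

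**Lemma 1.** Let $v$ end in a context of $\theta$.

a) Suppose that $v$ also ends in a context of $\theta'$, with different coefficients. If $P_\theta(J_v=\infty)=1$, then $\theta$ and $\theta'$ are distinguishable.

b) Suppose that $\theta'$ differs from $\theta$ only in the intercept used after $v$. If $P_\theta(J_v=\infty)<1$, then they are not distinguishable.

**Lemma 2.** Let $v$ contain the subwords $u_1y_1,\dots,u_my_m$, where the $u_i$ are contexts and the $y_i$ are symbols. Suppose that the vectors $(2y_i-1)b^{u_i}$ positively span a subspace of dimension $k$. Then the past at time $t$ ends in $v$ with probability $O(t^{-k/2})$. The same holds in any model obtained by changing only intercepts.

**Theorem 1.** Assume A1–A2 and let $\theta$ have rank $q$.

a) If $q\le2$, then $J_v=\infty$ almost surely for every word $v$, and $\theta$ is distinguishable from every other model.

b) If $q\ge3$, there are models $\theta'$ of arbitrarily large order such that $P_\theta$ and $P_{\theta'}$ are mutually absolutely continuous.

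### 2.2 Consistent Estimation with at Most Two Covariates

The following estimator selects the simplest model that passes a countable family of tests, in the spirit of Dembo and Peres (1994). It needs no bound on the order. It is meant as an existence result rather than a practical procedure.

**Step 1.** List the *cylinders* $\mathcal C_1,\mathcal C_2,\dots$. A cylinder prescribes, for some $k$, the last $k$ symbols and a nonempty open box with rational corners for the last $k$ covariate vectors. Let $N_j(m)$ be the number of times $0\le t<m$ at which $\mathcal C_j$ holds. Let $S_j(m,\theta)$ be the sum of $Y_{t+1}-p_t$ over these times, with $p_t$ computed from $\theta$.

**Step 2.** For an integer $M\ge1$, accept the models of order at most $M$, with coefficients in $[-M,M]$, for which
$$|S_j(m,\theta)|\le Mj+N_j(m)^{2/3}\qquad\text{for all }j,m\le n.$$

**Step 3.** Take the least $M$ for which some model is accepted. Among the accepted models choose, measurably, one with the fewest contexts and then with the smallest $\sum_u h_u$.

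**Theorem 2.** Assume A1–A2 and $d\le2$. For every model, with probability 1,

a) the estimated tree and lag lengths are correct for all large $n$;

b) the estimated coefficients converge to the true ones.

### 2.3 The Informative Contexts in Rank Three or More

Fix $r\ge1$ at least as large as the order. A *state* is a word $w$ of length $r$, and it inherits the vector $b^w$ of its context. Let $H_w=\{x:b^w\cdot x=0\}$, which is a hyperplane unless $b^w=0$. The signs of the numbers $b^w\cdot x$ divide $\mathbb R^d$ into *faces*. Faces of codimension 0, 1 and 2 are called *chambers*, *walls* and *ridges*.

In a finite directed graph, a *closed class* is a strongly connected set of vertices that no edge leaves. Its vertices are called *recurrent*.

**Definition 3.** For a face $F$, the directed graph $G_F$ on the states allows the symbol $y$ to be appended to $w$ if $(2y-1)b^w\cdot x\ge0$ on $F$. An *attractor* is a pair $(U,\Gamma)$, where $U$ is a chamber and $\Gamma$ is a closed class of $G_U$.

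Thus $G_F$ contains the transitions that remain possible far out along $F$. If $F\subset\overline{F'}$, then $G_{F'}\subset G_F$. When no $b^w$ vanishes, an attractor is a periodic pattern that the chain can repeat while the covariate stays deep inside $U$.

**Definition 4.** Let $(U,\Gamma)$ and $(U',\Gamma')$ be attractors, possibly with $U=U'$, and let $F\subset\overline U\cap\overline{U'}$ be a wall or a ridge. A *crossing* of $F$ between them is a path in $G_F$ from $\Gamma$ to a state of $\Gamma'$ that is recurrent in $G_F$. The crossing *probes* $w$ if it visits $w$ and $F\subset H_w$.

Wall crossings make the attractors into a directed graph, whose closed classes are the *regimes*. For a ridge $E$, keep only the chambers and walls whose closures contain $E$. The closed classes of this subgraph are the *local regimes at $E$*. A crossing of $E$ is *admissible* if both its attractors belong to local regimes at $E$.

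**Definition 5.** A *route* is a finite sequence of consecutive crossings that begins in a regime and ends in a regime. Exactly one of them is an admissible ridge crossing, and the others are wall crossings. Routes make the regimes into a directed graph, whose closed classes are the *phases*. A phase *probes* $w$ if some crossing of some route from one of its regimes does.

These definitions reflect three time scales. At distance $R$ from the origin, the walk meets a wall with probability of order 1 before $R$ doubles, and comes close to a ridge with probability of order $1/\log R$. It eventually stays away from all smaller faces. It also winds around a ridge many times before and after a visit, which is the reason for admissibility. Similar transition graphs describe hysteresis under a scalar input (Mungan and Terzi, 2019), and hierarchies of closed classes are familiar from metastability (Freidlin and Wentzell, 2012).

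**Theorem 3.** Assume A1–A2 and $q\ge3$.

a) There is a random phase $\mathcal T$ such that, with probability 1, a state $w$ has $J_w=\infty$ if and only if $\mathcal T$ probes $w$. Every phase has positive probability.

b) If every phase probes some state ending in the context $u$, then $\theta$ is distinguishable from every model that has $u$ as a context with different coefficients.

c) Otherwise $\alpha^u$ has no consistent estimator, even if the tree and all other coefficients are known.

The phases are found by finitely many searches in finite graphs. They depend only on the sign patterns of $(b^w\cdot x)_w$. The intercepts, the matrix $\Sigma$ and the distribution of $b^u$ over the lags play no role.

## 3. Examples

The first two models use the tree $\{1,\ 10,\ 100,\ 1000,\ 0000\}$, whose contexts record the length of the current run of losses.

**Model 1.** Let $d=2$. The first three contexts have one lag, a common intercept $\alpha>0$, and coefficients that positively span $\mathbb R^2$. The last two have no covariates and different intercepts. Theorem 2 recovers this tree. We show that the beta-context algorithm does not when $\alpha$ is large and its level satisfies $n\gamma_n\to0$, which is condition C1 of Zambom, Kim and Garcia (2022).

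In the proof of Lemma 2 for the word $1000$, each of the three relevant factors carries $e^{-\alpha}$. The word therefore ends at time $t$ with probability at most $Ce^{-\alpha}/t$ for $t\ge5$, with $C$ free of $\alpha$. Each occurrence is followed by a number of zeros with bounded mean. Hence the number $N_n$ of occurrences of $000$ satisfies $EN_n\le Ce^{-\alpha}\log n+C$.

Every deviance that the algorithm computes below the node $000$ is at most $2N_n\log2$, because its null model includes the fit $p=1/2$. Every critical value exceeds $\log n$ for large $n$. By Markov's inequality, the two deepest contexts are missed with probability at least $1-Ce^{-\alpha}-o(1)$. This example lies outside the stationary setting for which the algorithm was proposed.

**Model 2.** Let $d=3$, and let $b^1,b^{10},b^{100},b^{1000}$ positively span $\mathbb R^3$. This is an open condition on the parameters. By Lemma 2, the expected number of occurrences of $10000$ is finite. Every run of zeros ends, because the index of $0000$ returns to a bounded interval infinitely often. So the context $0000$ occurs only finitely often.

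The same bound gives $EJ_{1000}<\infty$, so $\alpha^{1000}$ cannot be estimated consistently. Yet this context is not rare. On the open cone where $b^1\cdot x$, $b^{10}\cdot x$ and $b^{100}\cdot x$ are negative, $b^{1000}\cdot x$ is positive. Fix $0<\delta<1$. By scaling and the zero-one law, for infinitely many $n$ the walk spends the whole period $[\delta n,n]$ in this cone, at distance at least $\sqrt n$ from its boundary. For large such $n$ the chain repeats $1000$ during that period. Thus the frequency of $1000$ has upper limit $1/4$, while its total information is finite.

**Model 3.** This model has several phases. Let $d=3$. An $A$-block consists of three free symbols $y_1y_2y_3$ followed by the signature $01111110$. A $B$-block has the signature $10000001$ instead. Take the full tree of order 22, with distinct intercepts and at most one lag. Say that a state has type $A$ or $B$ if it occurs in a concatenation of blocks of that kind. Its runs of length six then determine both the type and the position in the block.

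At a state with a type, put $b=e_i$, the $i$th unit vector, if the $i$th free symbol comes next. If the signature symbol $y$ should come next, put
$$b=(2y-1)\sum_{i=1}^3(2y_i-1)e_i,$$
using the free symbols of the current block. At all other states put $b=0$.

A deviation from the signature involves four transitions whose signed vectors positively span $\mathbb R^3$. As in (S1.1) below, a block begun at $X_s=x$ is spoiled with probability at most $Ce^{-c|x|}$. For a three-dimensional walk started at $x$ we have $\sum_sEe^{-c|X_s|}\le C/|x|$. Hence, with positive probability, the chain eventually produces only $A$-blocks, and the same is true of $B$-blocks.

In the first case the states of type $A$ with $b=e_1$ are visited every eleven steps. They receive infinite total information, by recurrence of $e_1\cdot X_t$ along these times. In the second case they are visited finitely often. Some context $u$ therefore has $0<P(J_u=\infty)<1$.

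# Supplementary Material

Let $W_t$ be the state at time $t$ and $\mathcal F_t$ the history up to time $t$. The letters $c$ and $C$ denote positive constants that may change from line to line. We use two classical results.

*Lévy's lemma* (Hall and Heyde, 1980, Chapter 2). For an adapted sequence $Z_i\in[0,1]$, the series $\sum Z_i$ and $\sum E(Z_i\mid\mathcal F_{i-1})$ diverge on the same event, up to a null set.

*The Kabanov–Liptser–Shiryaev theorem* (Shiryaev, 1996, Section VII.6). Let $\kappa_t$ be the squared Hellinger distance between the conditional laws of $Y_{t+1}$ under $\theta$ and $\theta'$. Then $P_\theta\perp P_{\theta'}$ if and only if $P_\theta(\sum\kappa_t=\infty)=1$. Also, $P_\theta\ll P_{\theta'}$ if and only if $P_\theta(\sum\kappa_t<\infty)=1$.

## S1. Proofs of Lemmas 1 and 2 and Theorems 1 and 2

**Proof of Lemma 1.** Let $f_t=\eta_t'-\eta_t$ and $\phi=\arcsin\sqrt\Lambda$. Then $\kappa_t$ is comparable to $(\phi(\eta_t')-\phi(\eta_t))^2$. The derivative $\phi'=\frac12\sqrt{\Lambda(1-\Lambda)}$ has a Lipschitz logarithm. Hence
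$$\kappa_t\ge c\,p_t(1-p_t)\min(1,f_t^2),$$
and $\kappa_t\le Cp_t(1-p_t)$ when $f_t$ is bounded. The second inequality proves b).

For a), take $r\ge|v|$ and a state $w$ ending in $v$. Put $\zeta_t=I(W_t=w)p_t(1-p_t)$ and $\xi=(\xi_{t-r+1},\dots,\xi_t)$. The function $g(\xi)=E(\zeta_t\mid\mathcal F_{t-r},\xi)$ is a product of $r+2$ logistic functions of affine forms in $\xi$. So $\log g$ is Lipschitz with a nonrandom constant.

On $\{W_t=w\}$, the difference $f_t$ is affine in $\xi$. It either has a fixed nonzero gradient or equals a fixed nonzero constant. Therefore
$$E\big(\zeta_t\min(1,f_t^2)\mid\mathcal F_{t-r}\big)\ge c\,g(0)\ge c\,E(\zeta_t\mid\mathcal F_{t-r}).$$
Apply Lévy's lemma along each residue class modulo $r$. It shows that $J_w=\infty$ implies $\sum\kappa_t=\infty$ almost surely. Since $J_v$ is a finite sum of such $J_w$, a) follows. ∎

**Proof of Lemma 2.** Let $\Pi$ be the orthogonal projection onto the subspace. Positive spanning gives $\min_i(2y_i-1)b^{u_i}\cdot x\le-c|\Pi x|$.

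Put $s=t-|v|$. Given $\mathcal F_s$ and $X$, the probability of $v$ is a product of transition probabilities. Since $\Lambda(z)\le e^z$, one factor is at most $\exp(-c|\Pi X_s|+C+C\sum_{s<j\le t}|\xi_j|)$. Hence
$$P(\text{the past at time }t\text{ ends in }v\mid\mathcal F_s)\le Ce^{-c|\Pi X_s|}.\tag{S1.1}$$
The density of $\Pi X_s$ is at most $Cs^{-k/2}$, which gives the result. Changing intercepts changes only $C$. ∎

**Proof of Theorem 1.** a) The projection of $X$ onto the span of the $b^u$ is recurrent, so it visits the unit ball infinitely often. Fix a state $w$. After each visit, with probability at least $c$, the next $2r$ increments have norm at most 1 and the last $r$ of these transitions spell $w$. At that moment $|\eta_t|\le C$. Lévy's lemma gives $J_w=\infty$. Since $r$ can be arbitrarily large, Lemma 1a applies to every other model.

b) Choose contexts $u_1,u_2,u_3$ with independent long-run coefficients. Let $v$ be any word, longer than the order, that contains all six words $u_i0$ and $u_i1$. Obtain $\theta'$ by adding 1 to the intercept after $v$. This model has order $|v|$. By Lemma 2 with $k=3$, the word $v$ occurs finitely often under both models. So $\sum\kappa_t<\infty$ almost surely under both. ∎

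**Proof of Theorem 2.** The walk $X$ itself is now recurrent. The argument for Theorem 1a gives $N_j(n)\to\infty$ for every $j$.

Under the true $\theta$, the successive terms of $S_j$ are martingale differences bounded by 1. Put $z=Mj+N^{2/3}$. By Azuma's inequality, the sum of the first $N$ terms exceeds $z$ in absolute value with probability at most $2e^{-z^2/(2N)}\le2e^{-\sqrt z/2}$. The sum of these bounds over $j$ and $N$ tends to 0 as $M\to\infty$. So there is almost surely a least $M^*$ for which $\theta$ is accepted at every $n$.

For any $\theta'\ne\theta$, there is a cylinder on which the difference of the two transition functions has constant sign and is bounded away from zero. For this cylinder, $|S_j(n,\theta')|\ge cN_j(n)-|S_j(n,\theta)|$. Thus, on a single event of probability 1, every $\theta'\ne\theta$ is eventually rejected for every $M$.

For fixed $M$, the accepted sets decrease with $n$, and they are compact in the coefficient space of the full tree of order $M$. They are therefore eventually empty for $M<M^*$, and they shrink to $\{\theta\}$ for $M=M^*$. This proves b).

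Coefficients that are distinct, or nonzero, remain so near $\theta$. So every nearby model has a tree that refines the true one, with lags at least as long. Since $\theta$ is itself accepted, Step 3 gives a). ∎

## S2. Proof of Theorem 3

Lemma 3 shows that, away from the ridges, the process changes attractor only by wall crossings. Lemmas 4 and 5 show that every permitted crossing occurs with the expected probability. Lemma 6 compares the sequence of regimes with a finite Markov chain.

### S2.1 Conventions

After a linear change of coordinates, $\Sigma=I$ and $X_t=B_t$ for a Brownian motion $B$, which we include in the filtration. We use its standard hitting probabilities and Green functions (Mörters and Peres, 2010, Chapter 3).

Let $D_j(x)$ be the distance from $x$ to the union of the intersections of hyperplanes that have codimension $j$. Let $V$ be the intersection of all the hyperplanes, and let $\|x\|=D_q(x)$ be the distance to $V$. Let $\Delta_t$ be the largest norm of the last $r$ increments. On $\{W_t=w\}$ we have $|\eta_t-b^w\cdot X_t|\le C(1+\Delta_t)$. The process *is in* the attractor $(U,\Gamma)$ if $X_t\in U$ and $W_t\in\Gamma$. Three elementary facts are used repeatedly.

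(F1) If $W_t=w$ and $X_t$ is farther than $C(1+\Delta_t+|\varepsilon_{t+1}|)$ from $H_w$, the next symbol follows the sign of $b^w\cdot X_t$.

(F2) If $X_t$ is within distance $K$ of a face $F$ and $\Delta_t\le K$, every edge of $G_F$ leaving $W_t$ has probability at least $c(K)$. So with probability bounded below we can *steer* the chain along a given path of $G_F$ of bounded length, while $B$ stays close to a given slow path. If $\Delta_t$ is large, we first spend $r$ steps making it at most 1.

(F3) There is $c_0>0$ such that the hyperplanes closer to $x$ than $c_0D_{j+1}(x)$ have normals spanning at most $j$ dimensions. Indeed, a point close to $j+1$ independent hyperplanes is comparably close to their intersection.

The *localization* at a wall or ridge $E$ is the process in which every state with $E\not\subset H_w$ deterministically follows the sign that $b^w\cdot x$ has on $E$. Its hyperplanes are those containing $E$, and its rank is the codimension of $E$. Its faces and graphs correspond to those around $E$, and all its transitions belong to $G_E$. When both are driven by the same noise, it agrees with the original process near $E$ for as long as (F1) applies to the other hyperplanes. Lemmas 3–5 also apply to localizations.

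We also need two facts about the graphs.

(G1) The states of a local regime at $E$ communicate in $G_E$, because $G_E$ contains all the graphs around $E$.

(G2) Let $F\subset\overline U$ be a wall or a ridge. Any path of $G_F$ starting in an attractor $(U,\Gamma)$ extends to a crossing: continue to a closed class of $G_F$, and inside it to a closed class of $G_U$. If $F$ is a ridge, we can continue by wall crossings around $F$ to a local regime. Since the closure of every chamber contains a ridge, any sequence of crossings from a regime, with at most one ridge crossing and that one admissible, extends to a route.

### S2.2 Motion Away from the Ridges

Let $k\in\{1,2\}$ with $k\le q$. Suppose that the process starts in $a=(U,\Gamma)$, with $D=D_k(X_0)$ and $\Delta_0\le D^{1/100}$. Put
$$T=\lceil D^{3/2}\rceil,\qquad\lambda=\lceil D^{1/50}\rceil.$$
Call the *stretch* $[0,T]$ *good* if $B$ stays within $D^{4/5}$ of $X_0$, all $|\xi_t|$ and $|\varepsilon_t|$ with $1\le t\le T$ are at most $D^{1/100}/2$, and one of the following holds.

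(i) $D_1(B)>\lambda$ throughout, and the process stays in $a$.

(ii) $k=2$, and $B$ comes within $\lambda$ of a wall $F$ but of no hyperplane other than that of $F$. At time $T$ the process is in an attractor $a'$, and the path of the chain is a crossing of $F$ from $a$ to $a'$.

**Lemma 3.** For large $D$, the stretch is good with probability at least $1-D^{-2/3}$.

**Proof.** The bounds on $B$, $\xi$ and $\varepsilon$ fail with probability at most $e^{-D^c}$. When they hold, (F1) gives (i) unless $B$ comes within $\lambda$ of a hyperplane. This is possible only for $k=2$. By (F3), only one hyperplane $H$ and one wall $F\subset H$ can then be involved, so we may localize at $F$.

Let $\nu$ be the first time that $B$ is within $\lambda$ of $H$. After $\nu$, wait until $B$ hits $H$, and try for a fixed number of steps to steer the chain into a closed class of $G_F$. Repeat until this succeeds, and let $\Theta$ be the total time taken. Each attempt succeeds with probability at least $c$. The time to hit $H$ from distance $z$, truncated at $s$, has mean at most $Cz\sqrt s$. Summing over the attempts gives $E(\Theta\wedge s\mid\mathcal F_\nu)\le C\lambda\sqrt s$, and so
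$$P(\Theta>s\mid\mathcal F_\nu)\le C\lambda/\sqrt s.$$
The density of $\nu$ on $[T/2,T]$ is at most $C/T$, whatever the starting point. Hence
$$P(\nu\le T<\nu+\Theta)\le\frac{C\lambda}{\sqrt T}+\frac CT\int_0^{T/2}\frac{\lambda}{\sqrt s}\,ds\le\frac{C\lambda}{\sqrt T}.$$

The probability that $B$ comes within $\lambda$ of $H$ during $[T-\lambda,T]$ is also at most $C\lambda/\sqrt T$. Otherwise the chain follows the graph of a single chamber during that period. By (F2) it reaches a closed class of this graph, except with probability $e^{-c\lambda}$. Outside these events, (i) or (ii) holds. Finally, $\lambda/\sqrt T=o(D^{-2/3})$. ∎

A new stretch can start at the end of a good one. We concatenate stretches in this way until the first bad one. Call an integer time *clear* if $D_1\ge D_k^{9/10}$ at that time. A good stretch containing a clear time is of type (i). So at clear times within good stretches, the process is in an attractor reached from $a$ by wall crossings.

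Let $K$ be large, and let $\sigma$ be a stopping time before which $D_k(B)>K$. A stretch has length about $D^{3/2}$ and is good with probability at least $1/2$. Summing the bound of Lemma 3 over the stretches gives
$$P(\text{a stretch begun before }\sigma\text{ is bad})\le C\,E\int D_k(B_s)^{-13/6}\,ds.\tag{S2.1}$$
The integral runs over the good stretches begun before $\sigma$, on which $D_k>K/2$.

For $k=2$, the bound on the planar Gaussian density gives $E(D_2(B_s)^{-13/6};D_2(B_s)>K/2)\le CK^{-1/6}/(1+s)$. Good stretches begun before time $t$ end by time $C(t+D_2(X_0))^{3/2}$. Therefore
$$P(\text{a stretch begun before }\sigma\wedge t\text{ is bad})\le CK^{-1/6}\log(t+D_2(X_0)).\tag{S2.2}$$

### S2.3 Realizing a Crossing

**Lemma 4.** Consider a localization at $E$, of rank $k\in\{1,2\}$. Fix a crossing of $E$ from $a$ to $a'=(U',\Gamma')$, admissible if $k=2$. Put $\pi_R=(\log R)^{1-k}$. There is a constant $A$ such that the following holds for large $R$.

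Start in $a$ with $R\le\|X_0\|\le2R$ and $\Delta_0\le1$. With probability at least $c\pi_R$, there is a stopping time $t\le AR^2$ such that

a) $|B_s-X_0|\le AR$ for $s\le t$;

b) every state of the crossing has been visited at a time when $\|X\|\le A$ and $\Delta\le A$;

c) $D_1(X_t)\ge R/A$, $\Delta_t\le1$, and the process is in $a'$ if $k=1$, or in the local regime of $a'$ if $k=2$.

**Proof.** Here $D_k=\|\cdot\|$. We choose a large $K$ first, and then let $R$ be large.

*Entry.* Let $\mathcal H$ be the event that $\|B\|$ reaches $K$ before $4R$. Its probability is comparable to $\pi_R$, with constants free of $K$. Before $\|B\|$ leaves $(K/2,8R)$, its expected occupation density at $y$ is at most $C\pi_R\,y\log(4y/K)$. By (S2.1), a stretch begun before the exit from $(K,4R)$ is bad with probability at most $C\pi_RK^{-1/6}$.

So with probability at least $c\pi_R$, the event $\mathcal H$ occurs and all these stretches are good. At the end of the last one, $\|X\|\le2K$ and $\Delta\le K$. The process is then in $a$ if $k=1$, and in the local regime of $a$ if $k=2$. By (G1) and (F2), we can steer the chain to the start of the crossing and along it, keeping $\|B\|\le3K$. This gives b). The chain is now in the closed class of $G_E$ that contains $\Gamma'$, and it never leaves that class.

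*A single escape.* Let $\psi(y)=y/K-1$ for $k=1$, and $\psi(y)=\log(y/K)$ for $k=2$. From radius $y\in(K,R)$, the radius $R$ is reached before $K$ with probability $\psi(y)/\psi(R)$. Suppose the process is in $a'$ with $2K\le\|X\|\le3K$ and $\Delta\le1$. It then escapes to $R$ with probability at least $(\log2)/\psi(R)$.

At the end of a stretch begun before the exit from $(K,R)$, the conditional probability of escape is at most $\psi(\max\|B\|)/\psi(R)$, where the maximum is over that stretch. If the stretch begins at radius $D$, Lemma 3 and the Gaussian tail give
$$E\big(\psi(\max\|B\|);\text{ the stretch is bad}\big)\le C\psi(2D)D^{-2/3}.$$
Before $K/2$ is reached, the expected occupation density is now at most $CK^{2-k}y^{k-1}$. Summing as in (S2.1), an escape with a bad stretch has probability at most
$$\frac C{\psi(R)}\int_{K/2}^\infty\psi(4y)\,y^{-13/6}K^{2-k}y^{k-1}\,dy\le\frac{CK^{-1/6}}{\psi(R)}.$$
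For large $K$, an escape with only good stretches therefore has probability at least $c/\psi(R)$. We now fix $K$.

*Repeated trials.* Start a trial when the entry stage ends. In each trial, try for a fixed number of steps to steer the process to the starting position just described. Then wait until $\|B\|\le K$, and start the next trial. Stop as soon as $\|B\|$ reaches $R$.

Each trial reaches $R$ with conditional probability at most $C/\psi(R)$. The expected number of trials is thus at least $\psi(R)/C$. Each trial produces an escape from $a'$ with only good stretches with conditional probability at least $c/\psi(R)$. These successes are disjoint, so one of them occurs with probability at least $c$.

*Conclusion.* After a success, let $\lfloor R^2\rfloor$ more steps elapse. With probability at least $c$, the path $B$ moves less than $R/2$ and ends with $D_1\ge cR$ and $\Delta\le1$. Bad stretches in this period cost $O(R^{-1/6})$, by (S2.1). The final time is clear, so c) holds.

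All this happens on $\mathcal H$ and before the time $\sigma$ at which $\|B\|$ first equals $4R$. We claim that
$$E(\sigma;\mathcal H)\le CR^2\pi_R.$$
This is immediate for $k=1$. For $k=2$, the time after reaching $K$ contributes at most $CR^2P(\mathcal H)$. The time before contributes at most $C\int_K^{4R}y\log(4R/y)\,dy/\log(4R/K)$, which proves the claim.

The component of $B$ along $E$ is independent of $(\sigma,\mathcal H)$. By the inequalities of Markov and Doob, requiring a) and $t\le AR^2$ costs at most $C\pi_R/A$. Take $A$ large. ∎

Fix a small closed ball $O_U$ inside each chamber $U$. The process is *at rest* in $(U,\Gamma)$ on scale $R$ if it is in that attractor with $X_t\in RO_U+V$ and $\Delta_t\le1$. On large scales, times of rest are clear.

**Lemma 5.** Let $q\ge2$. There is a constant $A$ such that, for large $R$, the following events occur before $\|B\|$ leaves $(R/A,AR)$. Rest is always on scale $R$.

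a) From any start with $R/2\le\|X_0\|\le2R$, the process comes to rest in some regime with probability at least $c$.

b) Fix a wall crossing from $a$ to $a'$, and start at rest in $a$. With probability at least $c$, the process comes to rest in $a'$ after every probed state has received information at least $c$.

c) If $q\ge3$, the same holds for an admissible ridge crossing, with probability at least $c/\log R$ and with $D_2(B)\le A$ at some time on the way.

**Proof.** Chambers are convex. With probability at least $c$, the path $B$ follows a given segment of length $O(R)$ in a chamber, in time $O(R^2)$ and at distance of order $R$ from the boundary. By (F1), the attractor is preserved during this motion, except with probability $O(R^2e^{-cR})$.

For b) and c), let $F$ be the face crossed, and fix $x_F\in F$ and a small $\delta>0$. Move inside the chamber to within $3\delta R$ of $Rx_F+V$, at distance between $\delta R$ and $2\delta R$ from the span of $F$, ending with $\Delta\le1$. Apply Lemma 4 on scale $\delta R$ to the localization at $F$. For small $\delta$, part a) of that lemma keeps the other hyperplanes at distance of order $R$. So the two processes agree, except with probability $O(R^2e^{-cR})$. Part b) gives $|\eta_t|\le C$ at a visit to each probed state. Then move to a position of rest. In case c), finish with wall crossings inside the local regime to reach $a'$.

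For a), move $B$ inside the annulus to one of the sets $RO_U+V$. Steer the chain to a closed class of $G_U$. Then use b) along a fixed sequence of wall crossings leading to a regime. ∎

Applying a) in successive disjoint annuli gives the following consequence.

(R) If $\|B\|$ travels, inwards or outwards, between two large radii with ratio $e^m$, then the process comes to rest in a regime on the way, except on an event of probability $Ce^{-cm}$.

For the localization at a ridge, the regimes in (R) are the local regimes.

### S2.4 The Sequence of Regimes

Now let $q\ge3$ and $R_i=e^{i^2}$. Let $\sigma_i$ be the time at which $\|B\|$ first equals $R_i$, rounded up to an integer. Put $Z_i=\mathcal R$ if at time $\sigma_i$ the process is in the regime $\mathcal R$, with
$$\sup_{s\le\sigma_i}\|B_s\|\le2R_i,\qquad D_1\ge e^{-i}R_i,\qquad\Delta\le i^3.$$
Otherwise $Z_i$ is undefined. Let $J_w^{(i)}$ be the information that $w$ receives during $[\sigma_i,\sigma_{i+1})$. Let $\mathcal P(\mathcal R)$ be the set of states probed by routes from $\mathcal R$.

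**Lemma 6.** For large $i$, the following hold conditionally on $\mathcal F_{\sigma_i}$. In a)–c) we assume $Z_i=\mathcal R$.

a) $Z_{i+1}=\mathcal R$ with probability at least $1-C/i$.

b) With probability at least $1-Ci^{-3/2}$, the regime $Z_{i+1}$ is $\mathcal R$ or the end of a route from $\mathcal R$, and $J_w^{(i)}\le i^{-2}$ for all $w\notin\mathcal P(\mathcal R)$.

c) Fix a route from $\mathcal R$ to $\mathcal R'$. With probability at least $c/i$, we have $Z_{i+1}=\mathcal R'$ and $J_w^{(i)}\ge c$ for every state that the route probes.

d) If $\sup_{s\le\sigma_i}\|B_s\|\le2R_i$, then $Z_{i+1}$ is defined with probability at least $1/2$.

**Proof.** Write $R=R_i$, $\rho=e^i$ and $R^*=e^{-\sqrt i}R_{i+1}$. Outside an event of probability $O(i^{-2})$ we have:

- $\sigma_{i+1}-\sigma_i\le R^3$;
- in this period, all $|\varepsilon_t|$ and all oscillations of $B$ over unit time intervals are at most $i^3$;
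- $D_1\ge e^{-\sqrt i}R^*$ when $\|B\|$ first reaches $R^*$, and $D_1\ge e^{-i-1}R_{i+1}$ at time $\sigma_{i+1}$.

The last item holds because the exit distributions on these spheres have bounded densities with respect to the uniform distribution. In particular, $\sigma_{i+1}$ is clear.

Call a time with $D_2(B)\le\rho^2$ a *hit*. From a point with $D_2\ge y$, the planar hitting formula gives
$$P(\text{a hit occurs before }\|B\|=2R_{i+1})\le Ci^{-2}\log(2R_{i+1}/y).\tag{S2.3}$$
This is $O(1/i)$ if $y\ge R\rho^{-5}$. It also shows that a hit between the passage of $R^*$ and $\sigma_{i+1}$ has probability $O(i^{-3/2})$.

We use stretches with $k=2$, started at $\sigma_i$ or at a specified time of rest. By (S2.2), those begun before $\sigma_{i+1}$ and before $D_2$ falls to $\rho$ are all good, outside a further event of probability $O(i^2\rho^{-1/6})$.

*Parts a) and d).* If there is no hit, only wall crossings occur, and these do not leave a regime. This proves a). For d), by (R) the process comes to rest in a regime between the radii $R^*$ and $R_{i+1}$. Apply the same argument from that time.

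*Part b).* Since $D_3\ge D_1\ge R/\rho$ at the start, the probability that $D_3(B)$ ever falls to $R\rho^{-2}$ is $O(1/\rho)$. We discard this event. We may also assume that the first hit $\nu$, if there is one, precedes the passage of $R^*$.

By (F3), $B_\nu$ is at distance $\rho^2$ from a ridge $E$, and at distance at least $c_0R\rho^{-2}$ from every hyperplane not containing $E$. Follow $B$ until its distance from the span of $E$ is $R'=R\rho^{-4}$. Except with probability $O(\rho^{-2})$, it moves less than $R\rho^{-3}$ in this period. The process then agrees with its localization at $E$. For the localization, each of the following fails with conditional probability $O(1/i)$.

1. The distance from $E$ reaches 1 before $R'/\rho$, and on the way from $\rho^2$ to $\rho$ the process comes to rest in a local regime. This follows from the planar hitting formula and (R).
2. The chain then enters a closed class of $G_E$ before the distance reaches $R'/\rho$. Indeed, each return to distance 1 allows an attempt at steering, which succeeds with probability at least $c$. An attempt and the excursion after it reach $R'/\rho$ with probability $O(i^{-2})$.
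3. On the way from $R'/\rho$ to $R'$, the process again comes to rest in a local regime. This follows from (R).

The first of these two times of rest is clear and precedes the time when $D_2$ falls to $\rho$. Its attractor therefore belongs to $\mathcal R$. By item 2, the path of the chain between the two times is an admissible crossing of $E$.

Restart the stretches at the second time. There $D_2\ge R\rho^{-5}$, and $\|B\|$ has not exceeded $2R^*$. By (S2.3), another hit has conditional probability $O(1/i)$. By (R), the process comes to rest in a regime $\mathcal R'$ between the radii $2R^*$ and $R_{i+1}$. So $Z_{i+1}=\mathcal R'$, and the crossings performed form a route. The first hit has probability $O(1/i)$, so these conditional failures cost $O(i^{-2})$ in total.

It remains to bound the information, with or without a hit. Suppose that $W_t=w\notin\mathcal P(\mathcal R)$. By (G2), none of the crossings performed probes $w$. Also $b^w\ne0$: otherwise $w$ would be probed by the crossing in progress or, in a stretch of type (i), by some wall crossing from the current attractor. Hence $X_t$ is at distance at least $\rho^{1/50}$ from $H_w$. It follows that
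$$J_w^{(i)}\le R^3\exp(Ci^3-c\rho^{1/50})\le i^{-2}.$$

*Part c).* Between the radii $2R$ and $\rho R$ choose at least $ci$ disjoint annuli of the form used in Lemma 5. For each annulus, consider the sojourn in it that starts when its middle radius is first reached.

By Lemma 5a, the process comes to rest during this sojourn with probability at least $c$. An earlier hit or bad stretch has probability $O(1/i)$. So with probability at least $c/2$, the process comes to rest in $\mathcal R$ with no hit so far.

By Lemma 5b and 5c, with conditional probability at least $c/i^2$ it then goes to the start of the route and follows the route, all within the same sojourn. In doing so it makes a hit, delivers the required information, and comes to rest in $\mathcal R'$. As in a), $Z_{i+1}=\mathcal R'$ then has conditional probability at least $1/2$.

These events are disjoint for different annuli, because each specifies the sojourn that contains the first hit. Summing over the annuli gives $c/i$. ∎

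**Proof of Theorem 3.** The hypothesis of Lemma 6d holds almost surely for all large $i$. So $Z_i$ is defined infinitely often, by Lévy's lemma. By Lemma 6b and the Borel–Cantelli lemma, $Z_i$ is then defined for all large $i$, and the event described in Lemma 6b occurs for all large $i$.

Let $\mathcal T$ be the set of regimes that occur infinitely often in $(Z_i)$. Any two of them are joined by a sequence of routes. Moreover, $J_w<\infty$ for every $w$ outside $\bigcup_{\mathcal R\in\mathcal T}\mathcal P(\mathcal R)$.

We claim that almost surely, for every $\mathcal R\in\mathcal T$,
$$\sum_i\frac{I(Z_i=\mathcal R)}{i}=\infty.\tag{S2.4}$$
If the sum were finite, Lemma 6a and Lévy's lemma would show that $\mathcal R$ is left only finitely often. Then $Z_i=\mathcal R$ for all large $i$, and the sum diverges after all.

Now fix a route from $\mathcal R\in\mathcal T$. By (S2.4), Lemma 6c and Lévy's lemma, its end belongs to $\mathcal T$, and every state that it probes receives infinite information. There are only countably many routes. So $\mathcal T$ is a phase, and $J_w=\infty$ exactly for the states that it probes.

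Finally, let $\mathcal R$ belong to a given phase. We have $P(Z_i=\mathcal R)>0$ for large $i$, because every state has positive probability given $X$. Choose $i$ so that $\sum_{j\ge i}Cj^{-3/2}<1$. By Lemma 6b, with positive probability the sequence $(Z_j)_{j\ge i}$ never leaves that phase. This proves a).

The information $J_u$ is the sum of $J_w$ over the states ending in $u$. So b) follows from a) and Lemma 1a. In case c), Lemma 1b shows that changing $\alpha^u$ gives a model that is not distinguishable from $\theta$. An estimator consistent under both models would distinguish them. ∎
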